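# A Short Proof of Stability for Adaptive Flow and Volume Regulation in Multi-Producer District Heating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machado, Cucuzzella, Pronk and Scherpen designed a decentralized adaptive controller for the flows and storage volumes of multi-producer district heating systems. They proved local asymptotic stability when no producer is idle at steady state, by analyzing two subsystems and invoking a cascade theorem. In this letter, we obtain their theorem from one quadratic energy balance and one application of LaSalle's principle. For the same model, which has no pump or tank limits, and under the same hypothesis, this shorter argument gives *global* asymptotic stability. It also shows that flows and volumes converge to their constant setpoints even if some producers are idle.

## I. Introduction

District heating (DH) systems serve buildings with hot water pumped from shared heat sources. Future installations are expected to combine many such sources with thermal storage [1]. Their operation requires pump controllers that hold flows and stored volumes at prescribed values, although pipe friction is nonlinear and poorly known.

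For systems with a *single* producer, pressure regulation was studied in [2], [3] and storage regulation in [4]. For systems with *multiple* producers, a dynamic model was derived in [5], and Machado *et al.* [6] equipped it with a decentralized adaptive controller. Their main result [6, Theorem 1] is the local asymptotic stability of the closed loop. Its proof has three parts. A Lyapunov–LaSalle argument treats the distribution network, and a second one, in Hamiltonian form, treats the producers and tanks with the coupling removed. A cascade theorem [7, Proposition 4.1] then restores the coupling. This last step is local, and estimating the domain of attraction is left open in [6]. The later works [8], [9] concern other models and controllers, and we know of no other proof of the theorem.

In this letter, we keep the coupling throughout. It contributes a single term to the energy balance, and both factors of that term are already damped by the controller. Completing a square absorbs it, so neither the two subsystem stability results nor the cascade theorem is needed.

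The error equations and the two storage functions that we add are those of [6]. Weighting storage functions to absorb interconnection terms is a classical device, see Moylan and Hill [10] and, for cascades, Arcak [11, Corollary 3]. In DH systems, passivity and LaSalle's principle were applied to a whole network with skew-symmetric interconnection in [9]. Our contribution is to observe that the weighting device applies to the one-way coupling in [6]. No lemma from these works is used below.

**Notation:** For a vector $x$, $\|x\|$ is the Euclidean norm and $\|x\|_P^2=x^\top Px$. The diagonal matrix with entries $x_i$ is $\langle x_i\rangle$, and $I$ is the identity. A star marks a setpoint and a bar marks a steady-state value.

## II. Background and problem formulation

This section recalls the plant and the controller of [6] and states the result to be proved.

### A. System model

Each of $n_\mathrm{pr}$ producers feeds the distribution network through its own tank. Let $q_\mathrm{pr},V_\mathrm{sh}\in\mathbb R^{n_\mathrm{pr}}$ collect the producers' flows and the tanks' hot water volumes. Let $q_\mathrm{ch}\in\mathbb R^{n_\mathrm{ch}}$ collect the remaining independent flows, including those of the consumers. The model is

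$$
\begin{aligned}
J_\mathrm{ch}\dot q_\mathrm{ch}&=f_\mathrm{ch}(q_\mathrm{ch})+u_\mathrm{ch},\\
J_\mathrm{pr}\dot q_\mathrm{pr}&=-W(q_\mathrm{pr})\theta+u_\mathrm{pr},\\
\dot V_\mathrm{sh}&=q_\mathrm{pr}-Bq_\mathrm{ch}.
\end{aligned}\tag{1}
$$

The inputs $u_\mathrm{ch},u_\mathrm{pr}$ are pump pressures. The constant matrices $J_\mathrm{ch},J_\mathrm{pr}$ are symmetric and positive definite, with $J_\mathrm{pr}$ diagonal, and $B$ is constant with entries in $\{-1,0,1\}$. The constant vector $\theta$ holds the producers' unknown friction coefficients, and $W(q)=\langle|q_i|q_i\rangle$. Friction in the rest of the network is given by

$$
f_\mathrm{ch}(q)=-\mathcal F_\mathrm{ch}\,f_\mathrm{E}(\mathcal F_\mathrm{ch}^\top q),\qquad
f_{\mathrm E,j}(s_j)=\theta_{\mathrm E,j}|s_j|s_j,\tag{2}
$$

where $\theta_{\mathrm E,j}\ge0$ and $\mathcal F_\mathrm{ch}$ is the first block row of the constant loop matrix [6, Assumption 1 and Remark 4].

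### B. Control scheme

Given constant setpoints $q_\mathrm{ch}^\star$ and $V_\mathrm{sh}^\star$, define

$$
e=q_\mathrm{ch}-q_\mathrm{ch}^\star,\qquad v=V_\mathrm{sh}-V_\mathrm{sh}^\star,\qquad z=q_\mathrm{pr}-x_\mathrm a+N_\mathrm{sh}v.\tag{3}
$$

The controller has states $x_\mathrm{ch},x_\mathrm a,x_\mathrm b$ and reads

$$
\begin{aligned}
\dot x_\mathrm{ch}&=-M_\mathrm{ch}e,\qquad \dot x_\mathrm a=-M_\mathrm av,\qquad \dot x_\mathrm b=-M_\mathrm bW(q_\mathrm{pr})z,\\
u_\mathrm{ch}&=-N_\mathrm{ch}e+x_\mathrm{ch},\\
u_\mathrm{pr}&=W(q_\mathrm{pr})x_\mathrm b-v-N_\mathrm{pr}z\\
&\quad-J_\mathrm{pr}\big[M_\mathrm av+N_\mathrm{sh}(z+x_\mathrm a-N_\mathrm{sh}v-Bq_\mathrm{ch})\big].
\end{aligned}\tag{4}
$$

The six gains $M_\mathrm{ch},M_\mathrm a,M_\mathrm b,N_\mathrm{ch},N_\mathrm{sh},N_\mathrm{pr}$ are constant, diagonal and positive definite. These are equations (12), (19) and (20) of [6], with the terms containing $J_\mathrm{pr}$ collected in one bracket. Our $z$ and $W(q_\mathrm{pr})$ are written $z_\mathrm{pr}$ and $\tilde W(z_\mathrm{pr})$ there.

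### C. Problem formulation

At any equilibrium of (1)–(4), the conditions $\dot x_\mathrm{ch}=0$ and $\dot V_\mathrm{sh}=0$ force the producers' flows to equal

$$\bar q_\mathrm{pr}:=Bq_\mathrm{ch}^\star.$$

Our goal is the statement of [6, Theorem 1]: *if $\bar q_{\mathrm{pr},i}\neq0$ for all $i$, then the closed loop has a locally asymptotically stable equilibrium, and solutions starting near it satisfy*

$$
\lim_{t\to\infty}q_\mathrm{ch}=q_\mathrm{ch}^\star,\qquad \lim_{t\to\infty}V_\mathrm{sh}=V_\mathrm{sh}^\star.\tag{5}
$$

Besides existence and continuation of solutions, we use only LaSalle's principle [12, Theorem 4.4], in the following form. Let $\dot X=F(X)$ with $F$ locally Lipschitz, let $\Omega$ be compact and positively invariant, and let $U$ be a $C^1$ function with $\dot U\le0$ on $\Omega$. Then every solution starting in $\Omega$ approaches the largest invariant subset of $\{X\in\Omega:\dot U(X)=0\}$.

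## III. Closed-loop stability

We first write the closed loop in error coordinates and then prove the theorem. Set

$$
y=x_\mathrm{ch}+f_\mathrm{ch}(q_\mathrm{ch}^\star),\qquad a=x_\mathrm a-\bar q_\mathrm{pr},\qquad b=x_\mathrm b-\theta.
$$

The vector $X=(e,y,v,a,z,b)$ is an invertible affine function of the closed-loop state. In particular,

$$
q_\mathrm{pr}=\bar q_\mathrm{pr}+z+a-N_\mathrm{sh}v.\tag{6}
$$

**Proposition 1.** The closed loop (1)–(4) is equivalent to

$$
\begin{aligned}
J_\mathrm{ch}\dot e&=-N_\mathrm{ch}e-g(e)+y, &\qquad M_\mathrm{ch}^{-1}\dot y&=-e,\\
\dot v&=-N_\mathrm{sh}v+z-Be+a, & M_\mathrm a^{-1}\dot a&=-v,\\
J_\mathrm{pr}\dot z&=-N_\mathrm{pr}z-v+W(q_\mathrm{pr})b, & M_\mathrm b^{-1}\dot b&=-W(q_\mathrm{pr})z,
\end{aligned}\tag{7}
$$

where $g(e)=f_\mathrm{ch}(q_\mathrm{ch}^\star)-f_\mathrm{ch}(q_\mathrm{ch}^\star+e)$ satisfies $e^\top g(e)\ge0$.

*Proof.* By (1) and (3), the bracket in (4) equals $-\dot x_\mathrm a+N_\mathrm{sh}\dot v=\dot z-\dot q_\mathrm{pr}$. Inserting $u_\mathrm{pr}$ into (1) therefore gives the equation for $z$. The other five equations are read off from (1), (4) and (6). Finally, with $s=\mathcal F_\mathrm{ch}^\top q_\mathrm{ch}$ and $s^\star=\mathcal F_\mathrm{ch}^\top q_\mathrm{ch}^\star$,

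$$
e^\top g(e)=\sum_j(s_j-s_j^\star)\big(f_{\mathrm E,j}(s_j)-f_{\mathrm E,j}(s_j^\star)\big)\ge0,
$$

because each $f_{\mathrm E,j}$ is nondecreasing. ∎

The vector field of (7) is locally Lipschitz and vanishes at $X=0$. The next result thus contains [6, Theorem 1].

**Theorem 1.** Consider the closed loop (1)–(4), with any positive definite diagonal gains and any constant setpoints. Every solution exists for all $t\ge0$, is bounded and satisfies (5). If $\bar q_{\mathrm{pr},i}\ne0$ for all $i$, then $X=0$ is globally asymptotically stable, so it is the only equilibrium and $x_\mathrm b\to\theta$.

*Proof.* Choose $\kappa>0$ so large that

$$
Q:=\kappa N_\mathrm{ch}-\tfrac14B^\top N_\mathrm{sh}^{-1}B\tag{8}
$$

is positive definite, and let

$$
U=\tfrac\kappa2\Big(\|e\|_{J_\mathrm{ch}}^2+\|y\|_{M_\mathrm{ch}^{-1}}^2\Big)
+\tfrac12\Big(\|v\|^2+\|a\|_{M_\mathrm a^{-1}}^2+\|z\|_{J_\mathrm{pr}}^2+\|b\|_{M_\mathrm b^{-1}}^2\Big).
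$$

Differentiate $U$ along (7). The terms containing $y$, $a$ and $b$ cancel within their rows, since $W$ is symmetric, and $v^\top z$ cancels $-z^\top v$. This leaves

$$
\begin{aligned}
\dot U&=-\kappa e^\top g(e)-\kappa\|e\|_{N_\mathrm{ch}}^2-v^\top Be-\|v\|_{N_\mathrm{sh}}^2-\|z\|_{N_\mathrm{pr}}^2\\
&\le-\|e\|_Q^2-\big\|v+\tfrac12N_\mathrm{sh}^{-1}Be\big\|_{N_\mathrm{sh}}^2-\|z\|_{N_\mathrm{pr}}^2\;\le\;0.
\end{aligned}\tag{9}
$$

The sublevel sets of $U$ are therefore positively invariant ellipsoids centered at the origin. Hence the origin is stable, and every solution is bounded and exists for all $t\geq 0$.

By (9), $\dot U=0$ implies $e=0$ and $v=z=0$. If these equalities hold identically along a solution, the left column of (7) gives $y=0$, $a=0$ and $W(q_\mathrm{pr})b=0$, and then (6) gives $q_\mathrm{pr}=\bar q_\mathrm{pr}$. By LaSalle's principle on $\Omega=\{U\le U(X(0))\}$, every solution approaches the subspace

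$$
\mathcal A=\{(0,0,0,0,0,b):\ W(\bar q_\mathrm{pr})b=0\}.
$$

This proves (5). If every $\bar q_{\mathrm{pr},i}$ is nonzero, then $W(\bar q_\mathrm{pr})$ is invertible and $\mathcal A=\{0\}$, so the stable origin attracts every solution. ∎

**Remark 1.** The hypothesis on $\bar q_\mathrm{pr}$ is necessary for asymptotic stability, although not for (5). Indeed, the proof shows that every equilibrium lies in $\mathcal A$, and every point of $\mathcal A$ is an equilibrium by (7). If some $\bar q_{\mathrm{pr},i}$ is zero, then $\mathcal A$ has positive dimension and no equilibrium is isolated.

**Remark 2.** Like [6, Theorem 1], Theorem 1 concerns the model (1), which contains neither pump saturation nor tank capacities. The proof does give a sufficient condition for respecting the capacities $V_i^{\max}$. Suppose that

$$d=\min_i\min\{V_{\mathrm{sh},i}^\star,\;V_i^{\max}-V_{\mathrm{sh},i}^\star\}>0.$$

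Since $\|v(t)\|^2\le2U(X(0))$, every solution with $2U(X(0))<d^2$ satisfies $0<V_{\mathrm{sh},i}(t)<V_i^{\max}$ for all $i$ and all $t\ge0$.

## IV. Numerical example

The weight $\kappa$ appears only in the analysis and places no restriction on the tuning. To illustrate its size, take the case study of [6, Section IV], where $n_\mathrm{pr}=3$, $n_\mathrm{ch}=17$, $N_\mathrm{ch}=10^5I$ and $N_\mathrm{sh}=7.5\times10^{-3}I$. The matrix $B$ has 51 entries of modulus at most one, so $\|Be\|^2\le51\|e\|^2$ and

$$\|e\|_Q^2\ge(10^5\kappa-1700)\|e\|^2.$$

Any $\kappa>0.017$ is thus admissible in (8), and for these gains the unweighted sum of the two storage functions already suffices. The input clipping used in the simulations of [6] is outside the scope of Theorem 1.

## V. Conclusions

We have proved the stability theorem of [6] with one quadratic function and one invariance argument, without subsystem stability results or a cascade theorem. For the unconstrained model with no idle producer, the same argument answers the question on the domain of attraction raised in [6]: it is the whole state space. Pump saturation and measurement noise remain to be treated.

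## References

[1] H. Lund *et al.*, "4th Generation District Heating (4GDH): Integrating smart thermal grids into future sustainable energy systems," *Energy*, vol. 68, pp. 1–11, 2014.

[2] C. De Persis and C. S. Kallesøe, "Pressure regulation in nonlinear hydraulic networks by positive and quantized controls," *IEEE Trans. Control Syst. Technol.*, vol. 19, no. 6, pp. 1371–1383, 2011.

[3] C. De Persis, T. N. Jensen, R. Ortega, and R. Wisniewski, "Output regulation of large-scale hydraulic networks," *IEEE Trans. Control Syst. Technol.*, vol. 22, no. 1, pp. 238–245, 2014.

[4] T. Scholten, C. De Persis, and P. Tesi, "Modeling and control of heat networks with storage: The single-producer multiple-consumer case," *IEEE Trans. Control Syst. Technol.*, vol. 25, no. 2, 2017.

[5] J. E. Machado, M. Cucuzzella, and J. M. A. Scherpen, "Modeling and passivity properties of multi-producer district heating systems," arXiv:2011.05419, 2020.

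[6] J. E. Machado, M. Cucuzzella, N. Pronk, and J. M. A. Scherpen, "Adaptive control for flow and volume regulation in multi-producer district heating systems," arXiv:2103.06568, 2021.

[7] R. Sepulchre, M. Janković, and P. Kokotović, *Constructive Nonlinear Control*. Springer, 1997.

[8] J. E. Machado, J. Ferguson, M. Cucuzzella, and J. M. A. Scherpen, "Decentralized temperature and storage volume control in multi-producer district heating," arXiv:2206.00828, 2022.

[9] F. Strehle, J. E. Machado, M. Cucuzzella, A. J. Malan, J. M. A. Scherpen, and S. Hohmann, "A unifying passivity-based framework for pressure and volume flow rate control in district heating networks," arXiv:2305.12139, 2023.

[10] P. J. Moylan and D. J. Hill, "Stability criteria for large-scale systems," *IEEE Trans. Autom. Control*, vol. 23, no. 2, pp. 143–149, 1978.

[11] M. Arcak, "Diagonal stability for a class of interconnected passive systems," arXiv:math/0504275, 2005.

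[12] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
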